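# Detecting Incorrect Bias under Noise Is Equivalent to Agnostic Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

With noise-free examples, a *pac*-learning algorithm can be made to report an incorrect bias by testing its hypothesis on a fresh sample. With noisy labels, that test cannot tell noise from a poor hypothesis. This paper determines when a polynomial-time replacement exists.

The setting is distribution-free, hypotheses need not belong to the concept class, and the class contains the two constant concepts. We ask for an algorithm that learns when the data follow a concept in the class with noise rate below $\eta$, and that on all other data either matches the best concept or reports a bad bias. Such an algorithm exists if and only if the class is agnostically learnable by a predictor that may abstain at price $\eta$. The condition is the same for random classification noise and for Massart noise. For Tsybakov noise it is agnostic learnability itself.

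Consequently $k$-CNF and halfspaces have no such algorithm, even at inverse-polynomial noise rates, unless DNF is learnable. If one-way functions exist, the condition becomes strictly stronger as $\eta$ grows, and it does not follow from learnability under Massart noise with any fixed bound below $1/2$.

## 1 Introduction

The guarantees of the Valiant model [Valiant 84] rest on the learner's *bias*, the assumption that the target belongs to a given concept class. [Chrisman 89] showed how to remove this dependence. One runs the learner, measures the error of its hypothesis on new examples, and reports a bad bias if the error is too large. Thus every *pac*-learnable class with efficiently evaluable hypotheses has a *bias-evaluating* learner, whose answer can be trusted whether or not the bias is correct.

The test works because a correct bias promises error near zero. Noise takes that promise away. Suppose a noise-tolerant learner returns $FALSE$, and the test shows that 10% of the labels are positive. The target may be $FALSE$ with 10% noise, in which case the answer is optimal. Or the labels may be noise-free, and some concept in the class may pick out half of the positive instances with no false alarms. The measured error is the same in both cases. To trust the hypothesis, one has to exclude every better concept.

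This paper identifies how hard that is, for classes containing $TRUE$ and $FALSE$. Theorem 1 shows that distribution-free bias evaluation for noise rates below $\eta$ is polynomial-time equivalent to a learning task that mentions neither noise nor bias. In that task the learner must match the best concept on *arbitrary* data, but may answer "?" at a cost of $\eta$ per instance.

So an algorithm that can only give up globally can be converted into one that *locates* the trouble. The new algorithm outputs a region on which every concept has error rate at least about $\eta$, together with predictions that no concept beats outside that region. It also follows that evaluating a bias under uniform noise is enough to learn optimally under instance-dependent noise.

Section 2 gives the model. Section 3.1 proves the equivalence, and Section 3.2 applies it to $k$-CNF and halfspaces. Section 3.3 treats Tsybakov noise. Section 3.4 shows that different values of $\eta$ give different conditions, unless all polynomial-size circuits are *pac*-learnable. Earlier work, including the known endpoint $\eta=1/2$, is discussed in Section 4.

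## 2 The Valiant Framework with Noise

Instances belong to $X=\{0,1\}^n$. A concept class $C$ has at most $2^{\mathrm{poly}(n)}$ concepts for each $n$. **Throughout, $C$ contains the constants $TRUE$ and $FALSE$.** Hypotheses are circuits and need not belong to $C$. Algorithms are randomized, may toss coins of rational bias, and obey their time bounds on every input. Numerical parameters are rational.

A *source* $P$ is any distribution over labeled examples $(x,y)\in X\times\{0,1\}$. Write
$$err(g)=P[g(x)\ne y],\qquad opt=\min_{c\in C}err(c).$$

A source is *the concept $c$ with noise function $\omega$* if $x$ has an arbitrary distribution and $y$ is $c(x)$, flipped with probability $\omega(x)\le 1/2$. It has *classification noise at rate $\nu$* if $\omega\equiv\nu$ [Angluin & Laird 88]. It has *Massart noise with bound $\nu$* if $\omega\le\nu$ [Massart & Nédélec 06]. For $c\in C$ these sources have $opt=E[\omega(x)]$.

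In the definitions below, a learner runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and succeeds with probability at least $1-\delta$.

**Definition 1** *$C$ is* agnostically learnable with ratio $\alpha$ *if a learner achieves $err(g)\le\alpha\cdot opt+\epsilon$ on every source. Ratio 1 is ordinary agnostic learning [Kearns et al. 94].*

Now let hypotheses take values in $\{0,1,?\}$. Following [Chow 70], for $0<\eta\le1/2$ put
$$loss_\eta(g)=P[g(x)=1-y]+\eta\,P[g(x)=\,?].$$

**Definition 2** *$C$ is* agnostically learnable with abstention at price $\eta$ *if a learner achieves $loss_\eta(g)\le opt+\epsilon$ on every source.*

Replacing "?" by the better of the two constants gives a hypothesis of error at most
$$P[g(x)=1-y]+\tfrac12P[g(x)=\,?]\ \le\ loss_\eta(g)/(2\eta). \tag{1}$$
The constant can be chosen by sampling. Hence price $\eta$ gives ratio $1/(2\eta)$, and price $1/2$ is the same as agnostic learning.

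## 3 Bias Evaluating Algorithms under Noise

**Definition 3** *An* evaluator *for $C$ and a family $\mathcal N$ of sources either outputs a hypothesis $g:X\to\{0,1\}$ or reports a bad bias, subject to the following.*

1. *On every source, with probability at least $1-\delta$, it reports a bad bias or outputs $g$ with $err(g)\le opt+\epsilon$.*
2. *On every source in $\mathcal N$, it reports a bad bias with probability at most $\delta$.*
3. *It runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

An evaluator for a type of noise is one for which $\mathcal N$ consists of the concepts of $C$ with that noise. We say that $C$ is *evaluable below $\eta$* if one algorithm, given any $\nu\in(0,\eta)$, is an evaluator for noise parameter $\nu$ and runs in time that is also polynomial in $1/(\eta-\nu)$. For $\eta=1/2$ this is the usual convention for noise-tolerant learning.

The next definition asks for much more than a report.

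**Definition 4** *A learner* locates incorrect bias at price $\eta$ *if on every source it outputs $g:X\to\{0,1,?\}$ such that, for all $c\in C$,*
$$P[g(x)=\,?,\ c(x)\ne y]\ \ge\ \eta\,P[g(x)=\,?]-\epsilon, \tag{2}$$
$$P[g(x)=1-y]\ \le\ P[g(x)\ne\,?,\ c(x)\ne y]+\epsilon. \tag{3}$$

### 3.1 From Detection to Abstention

The construction uses an evaluator only on a few simple sources. Fix $\nu\in(0,1/2)$ and $\mu\in(0,1]$. For a label $b$, an instance $x_0$ and a distribution $Q$ on $X$, the *probe source* $N(b,x_0,Q)$ behaves as follows.

- With probability $1-\mu$ it produces $(x_0,b)$.
- Otherwise it draws $x$ from $Q$ and gives it the label $b$, flipped with probability $\nu$.

A *$(\nu,\mu)$-evaluator* is an evaluator for the family of all probe sources. An evaluator for classification noise at rate $\nu$ is a $(\nu,1)$-evaluator, because $C$ contains the constants. Values $\mu<1$ are needed only in Section 3.3.

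Let $Q_0$ and $Q_1$ be distributions of negative and positive instances. If a fraction $v$ of the examples is positive, the error of $c$ is
$$e_c(v)=v\,Q_1[c=0]+(1-v)\,Q_0[c=1].$$
Call the pair $(Q_0,Q_1)$ *$\gamma$-exposed* if some $c\in C$ has $e_c(\nu)\le\nu-\gamma$ or $e_c(1-\nu)\le\nu-\gamma$.

**Lemma 1** *Let $A$ be a $(\nu,\mu)$-evaluator and let $\gamma>0$. There are numbers $S$ and $\tau>0$, and a procedure SPLIT, with the following properties.*

1. *$S$ and $1/\tau$ are polynomial in $n$, $1/\gamma$, $1/\mu$ and the running time of $A$ with accuracy $\mu\gamma/2$ and failure probability $1/10$.*
2. *SPLIT takes $\delta$ and two nonempty lists of instances, with uniform distributions $Q_0,Q_1$. It either fails or returns a circuit $T$ of size at most $S$ with $|Q_0[T=1]-Q_1[T=1]|\ge\tau$.*
3. *If the pair is $\gamma$-exposed, SPLIT fails with probability at most $\delta$.*

*Its running time is polynomial in $S$, $1/\tau$, $1/\gamma$, the lengths of the lists and $\log(1/\delta)$.*

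**Proof:** Suppose $e_c(\nu)\le\nu-\gamma$. The other case follows by exchanging the two labels, and SPLIT tries both.

Define a test $\Delta$. Run $A$ with accuracy $\mu\gamma/2$ and failure probability $1/10$, and reject if it reports a bad bias. Otherwise estimate the error of its hypothesis on new examples, to within $\mu\gamma/8$ with probability $9/10$. Accept if the estimate is at least $\mu\nu-\mu\gamma/4$. Let $m_A$ bound the number of examples that $\Delta$ uses.

Draw $x_0$ from $Q_0$. Since
$$(1-\nu)\,Q_0[c=1]\le\nu-\gamma\le1-\nu-\gamma,$$
we have $c(x_0)=0$ with probability at least $\gamma$. Assume that this happens.

Let $N=N(0,x_0,Q_0)$. Let $W$ be the same source, except that an example with label 1 has its instance drawn from $Q_1$.

- On $N$, every hypothesis has error at least $\mu\nu$. By the second condition of Definition 3, $\Delta$ accepts with probability at least $0.8$.
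- On $W$, the concept $c$ has error $\mu e_c(\nu)\le\mu\nu-\mu\gamma$. By the first condition, $\Delta$ accepts with probability at most $0.2$.

Choose a position $i\le m_A$ uniformly. Draw the examples before position $i$ from $N$ and those after it from $W$, and fix the coins of $\Delta$ at random. Let $T(x)=1$ if $\Delta$ accepts when $(x,1)$ is placed in position $i$. This is a circuit of polynomial size $S$, independent of the lengths of the lists.

By telescoping, drawing the example in position $i$ from $N$ rather than $W$ raises the acceptance probability by at least $0.6/m_A$ on average over $i$. The two sources differ only in their positive examples, which have probability $\mu\nu$. Therefore
$$\mu\nu\cdot E\big[Q_0[T=1]-Q_1[T=1]\big]\ \ge\ 0.6/m_A .$$

Put $\tau=0.3/m_A$. A random variable that is at most 1 and has mean at least $2\tau$ is at least $\tau$ with probability at least $\tau$. So one trial, including the choice of $x_0$, finds a suitable $T$ with probability at least $\gamma\tau$. SPLIT makes $\lceil\ln(1/\delta)/(\gamma\tau)\rceil$ trials for each of the two cases and computes each gap exactly on the lists. □

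The full construction is shown in Figure 1. For a set of instances, called a *cell*, let $w$ be the fraction of the sample lying in it, and let $v$ be the fraction of those examples that are positive. The cell's *pair* consists of the uniform distributions on its negative and on its positive sample examples.

> Given a $(\nu,\mu)$-evaluator, a number $\gamma\in(0,1/2)$ and a price $\eta$:
>
> 1. Draw a sample $Z$. Begin with the single cell $X$. Let $K=\lceil(2\gamma^3\tau^2)^{-1/2}\rceil$.
> 2. Call SPLIT on the pair of every cell with $\gamma\le v\le1-\gamma$.
> 3. If the cells on which SPLIT succeeded have total weight less than $\gamma$, go to step 5.
> 4. Divide each of those cells in two by its circuit $T$. Cut $[0,1]$ into $K$ equal intervals, and merge all cells whose values $v$ fall in the same interval. Return to step 2.
> 5. On each cell, predict the majority label if $\min(v,1-v)\le\eta$, and abstain otherwise.

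*Figure 1: Construction of an abstaining learner from an evaluator*

**Lemma 2** *Step 4 is executed at most $1/(2\gamma^3\tau^2)$ times, and the output has a circuit of size polynomial in $n$, $S$, $1/\gamma$ and $1/\tau$, regardless of $|Z|$. With probability at least $1-\delta$, apart from cells of total weight less than $\gamma$, every final cell either has $\min(v,1-v)<\gamma$ or has a pair that is not $\gamma$-exposed.*

**Proof:** Let $\Phi=\sum w\,v(1-v)$, summed over the cells. This is the mean conditional variance of the label, so $0\le\Phi\le1/4$.

Inside a cell that is divided by $T$,
$$|Cov(y,T)|=v(1-v)\,\big|Q_1[T=1]-Q_0[T=1]\big|\ \ge\ \gamma\tau/2 .$$
Dividing the cell lowers $\Phi$ by $w\,Cov(y,T)^2/Var(T)\ge w\gamma^2\tau^2$. All the divisions together lower $\Phi$ by at least $\gamma^3\tau^2$.

A variable confined to an interval of length $1/K$ has variance at most $1/(4K^2)$. So merging raises $\Phi$ by at most $1/(4K^2)\le\gamma^3\tau^2/2$. This bounds the number of rounds.

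Each round begins with at most $K$ cells. The final cell of an instance is therefore computed by a branching program with at most $K$ nodes per round, each evaluating one circuit of size $S$.

Give each call to SPLIT a failure probability of $\delta$ divided by the maximum number of calls. Then with probability $1-\delta$, SPLIT succeeds on every exposed pair it is given. The last claim follows from the stopping rule. □

**Lemma 3** *If a pair is not $\gamma$-exposed, then $e_c(v)\ge\min(v,1-v,\nu)-\gamma$ for all $c\in C$ and all $v\in[0,1]$.*

**Proof:** The function $e_c$ is affine. It is nonnegative at $0$ and $1$, and exceeds $\nu-\gamma$ at $\nu$ and $1-\nu$. So it exceeds $\nu-\gamma$ on $[\nu,1-\nu]$. For $v\le\nu$ we have $e_c(v)\ge(v/\nu)\,e_c(\nu)\ge v-\gamma$. The case $v\ge1-\nu$ is symmetric. □

**Lemma 4** *Let $\gamma=\epsilon/5$ and $\nu\le\eta\le\min(\nu+\gamma,1/2)$. With a sample of polynomial size, the algorithm of Figure 1 satisfies (2) and (3) for all $c\in C$, with probability at least $1-2\delta$.*

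**Proof:** On a cell, step 5 incurs empirical loss $\min(v,1-v,\eta)$. Consider a cell outside the exceptional set of Lemma 2. Every $c\in C$ has empirical error at least $\min(v,1-v,\eta)-2\gamma$ on it. This follows from Lemma 3 if its pair is not exposed, and is trivial if $\min(v,1-v)<\gamma$. The exceptional cells contribute loss at most $\gamma/2$ in total.

Summing over the cells that abstain gives (2) on the sample, with $2.5\gamma$ in place of $\epsilon$. Summing over the other cells gives (3) with the same slack.

By Lemma 2, the number of possible pairs $(g,c)$ is at most $2^{\mathrm{poly}}$, independently of $|Z|$. By [Hoeffding 63] and a union bound, a polynomial-size sample estimates all the probabilities in (2) and (3), for all these pairs, to within $\gamma$ with probability $1-\delta$. The total slack is $4.5\gamma<\epsilon$. □

**Theorem 1** *Let $C$ contain the constants, and fix $\eta\in(0,1/2]$. The following are equivalent.*

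1. *$C$ is evaluable below $\eta$ for classification noise, with the exact rate given to the algorithm.*
2. *$C$ is evaluable below $\eta$ for Massart noise.*
3. *$C$ is agnostically learnable with abstention at price $\eta$.*
4. *$C$ has a learner that locates incorrect bias at price $\eta$.*

**Proof:** (1 ⇒ 4) We may assume $\epsilon<\eta$. Apply Lemma 4 with $\mu=1$ and $\nu=\eta-\epsilon/5$. The evaluator runs in polynomial time because $1/(\eta-\nu)=5/\epsilon$.

(4 ⇒ 3) Inequalities (2) and (3) add up to $loss_\eta(g)\le err(c)+2\epsilon$ for every $c\in C$.

(3 ⇒ 2) Given $\nu<\eta$, run the abstaining learner with accuracy $\epsilon(\eta-\nu)/8$ to obtain $g$. Estimate $p=P[g(x)=\,?]$ to within $\epsilon/8$. Allow each of these two steps failure probability $\delta/2$. Report a bad bias if the estimate exceeds $\epsilon/2$. Otherwise output $g$ with "?" replaced by 0.

If a hypothesis is output, then $p\le5\epsilon/8$. Its error is then at most $loss_\eta(g)+p\le opt+\epsilon$, whatever the source.

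Now suppose the source is a concept of $C$ with noise function $\omega\le\nu$. At an instance $x$, either prediction costs at least $\omega(x)$, and abstaining costs at least $\omega(x)+\eta-\nu$. Hence
$$loss_\eta(g)\ \ge\ opt+(\eta-\nu)\,p .$$
This gives $p\le\epsilon/8$, so no report is made.

(2 ⇒ 1) Classification noise is a special case of Massart noise. □

Lemma 4 also applies with $\eta=\nu$. Together with (1), it gives a statement about a single noise rate.

**Corollary 1** *If $C$ has an evaluator for classification noise at one constant rate $\nu\in(0,1/2)$, then $C$ is agnostically learnable with abstention at price $\nu$, and hence with ratio $1/(2\nu)$.*

### 3.2 Another Look at Bias-Evaluation

Definition 3 compares the output with the best concept in $C$. One might instead require it to be close to the true target, as in the noise-free theory.

If the noise process is trusted and its rate $\nu$ is known, that requirement is easy to meet. A hypothesis at distance $d$ from the target has error $\nu+(1-2\nu)d$, so a sampling test still works.

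If the rate might be either $0$ or $\nu$, it cannot be met. Under the uniform distribution, compare $FALSE$ with noise rate $\nu$ against a noise-free random target of density $\nu$. The samples have the same law until an instance repeats, which takes about $2^{n/2}$ examples. In the first case the algorithm must output a hypothesis. In the second, nothing computed from polynomially many examples gets much closer than $\nu$ to the target. Comparison with the best concept is the natural guarantee that remains possible.

Even that guarantee is expensive at very small noise rates.

**Corollary 2** *Suppose $C$ has an evaluator for classification noise at a rate $\nu(n)\in(0,1/2)$, where $1/\nu(n)$ is polynomially bounded. Then unions of $s$ concepts from $C$ are pac-learnable in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$. So are intersections.*

**Proof:** Run Figure 1 with $\mu=1$, $\gamma=\min(\epsilon/4,\nu/s)$ and $\eta=1/2$. Consider any cell containing both labels.

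If the target is a union, one of its $s$ concepts has $Q_0[c=1]=0$ and $Q_1[c=1]\ge1/s$. Then $e_c(\nu)\le\nu-\nu/s$. If the target is an intersection, one of its concepts similarly has $e_c(1-\nu)\le\nu-\nu/s$.

So every such cell has an exposed pair. By Lemma 2, the majority labels have empirical error at most $2\gamma$. The bound on the size of the output and a union bound finish the proof. □

The classes $k$-CNF, $k$-decision lists and halfspaces are learnable with classification noise [Angluin & Laird 88; Kearns 98; Blum et al. 98]. Each contains the conjunctions. By Corollary 2, none has an evaluator, even at noise rate $n^{-100}$, unless DNF is *pac*-learnable. DNF is not *pac*-learnable if there are local pseudorandom generators of every polynomial stretch [Daniely & Vardi 21].

Three features of the argument deserve mention.

- It runs the evaluator at an accuracy finer than the noise rate. When $\epsilon$ is several times $\nu$, an ordinary sampling test suffices.
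- In Corollary 2, the source $W$ of Lemma 1 is noise-free. So the conclusion holds even for evaluators whose first condition is required only on noise-free targets.
- Lemma 1 uses the evaluator only through the yes-or-no test $\Delta$. Thus the ability to detect an incorrect bias under noise already contains the ability to learn.

### 3.3 Extending Bias-Evaluation

Tsybakov noise [Mammen & Tsybakov 99] lets the noise function approach $1/2$, but only on a small part of the space. Fix constants $\Lambda,\kappa>0$ and $t_0\in(0,1/2)$. The requirement is
$$P[\omega(x)\ge1/2-t]\le\Lambda t^{\kappa}\qquad\text{for all }0<t\le t_0 .$$
The average noise rate may be very small, but this does not make evaluation any easier.

**Theorem 2** *Let $C$ contain the constants. For any fixed $\Lambda$, $\kappa$ and $t_0$, the class $C$ has an evaluator for Tsybakov noise if and only if it is agnostically learnable.*

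**Proof:** An agnostic learner is an evaluator that never reports.

Conversely, let $\gamma=\epsilon/5$ and $\nu=1/2-\gamma$. Choose $\mu$ between one half of $\min(\Lambda\gamma^\kappa,\,1/2-t_0)$ and that minimum.

A probe source is a constant concept with a noise function $\omega$. At $x_0$ we have $\omega\le\mu\nu<1/2-t_0$. Elsewhere $\omega=1/2-\gamma$, on a set of probability at most $\mu$. So the event $\omega(x)\ge1/2-t$ has probability 0 for $t<\gamma$, $t\le t_0$. It has probability at most $\mu\le\Lambda t^\kappa$ for $\gamma\le t\le t_0$.

The given evaluator is therefore a $(\nu,\mu)$-evaluator, with $1/\mu$ polynomial in $1/\epsilon$. Apply Lemma 4 with $\eta=1/2$, and then (1). □

### 3.4 The Dependence on the Noise Rate

Theorem 1 leaves open the possibility that all positive prices are equivalent. It also leaves open whether a learner for Massart noise can always be converted into an evaluator. This section refutes both possibilities, assuming that circuits are hard to learn.

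The idea is to overwrite an arbitrary circuit with 0 on one set of instances and with 1 on another. The sets encode the circuit, in such a way that any large sample meeting them in the wrong proportions reveals it. The first lemma is the list-recovery argument of [Parvaresh & Vardy 05; Guruswami et al. 09], in the form needed here.

**Lemma 5** *Fix a constant $u$. Let $d$ be the least power of two with $d\ge n$, and let $q=d^6$. There is a polynomial-time map from keys $k\in\{0,1\}^n$ to words $(y_z(k))_{z\in\mathbb F_q}$ over the alphabet $\mathbb F_q^u$ with the following property. Given $L\subseteq\mathbb F_q^u$ with $|L|<d^u$, one can list in polynomial time all keys for which $y_z(k)\in L$ at $ndu$ or more positions $z$.*

**Proof:** Let $E(Y)$ be irreducible of degree $n$ over $\mathbb F_q$. Read $k$ as the coefficients of a polynomial $g_0$ of degree less than $n$. Put
$$g_i=g_0^{d^i}\bmod E,\qquad y_z(k)=(g_0(z),\dots,g_{u-1}(z)).$$

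Since $|L|<d^u$, linear algebra gives a nonzero polynomial $F$ in $u$ variables, of degree less than $d$ in each, that vanishes on $L$. The polynomial $F(g_0(Y),\dots,g_{u-1}(Y))$ has degree less than $ndu$. For a key as in the statement, it is therefore zero.

Reducing modulo $E$ shows that $g_0$ is a root, in the field $\mathbb F_q[Y]/E$, of $F(\Theta,\Theta^d,\dots,\Theta^{d^{u-1}})$. This is a nonzero polynomial in $\Theta$ of degree less than $d^u$. In characteristic two, irreducible polynomials and roots can be found in deterministic polynomial time [Shoup 90; Berlekamp 70]. □

**Lemma 6** *Fix constants $R\ge2$ and $\gamma>0$. There are a polynomially bounded $m=m(n)\ge n$, a polynomial-time coloring $\chi_\sigma(k,x)\in\mathbb Z_R$ of pairs $k,x\in\{0,1\}^n$, indexed by strings $\sigma$ of polynomial length, and a polynomial-time algorithm LIST with the following property.*

*For large $n$, all but a $2^{-n}$ fraction of the strings $\sigma$ are* good. *This means that for every set $Y$ of $m$ instances, $\mathrm{LIST}(\sigma,Y)$ contains every key $k$ for which some color has frequency in $Y$ differing from $1/R$ by more than $\gamma$.*

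**Proof:** The standard normal law is determined by its moments and has a continuous distribution function. So there are constants $t$ and $\zeta>0$ such that any variable whose first $t$ moments are within $\zeta$ of the normal ones has a distribution function uniformly within $\gamma/8$ of the normal one.

Use Lemma 5 with $u=12t+2$. Put $V=\mathbb F_q\times\mathbb F_q^u$ and $m=4nq^{2t}$. Let $\sigma$ describe a function $\xi:\{0,1\}^n\times V\to\{\pm1\}$ from a $(tm^2)$-wise independent family. For example, take one bit of the value of a random polynomial over a binary field. Define
$$G(k,x)=q^{-1/2}\sum_{z\in\mathbb F_q}\xi\big(x,(z,y_z(k))\big).$$
Cut the real line at rational points into $R$ intervals, each of normal measure within $\gamma/4$ of $1/R$. Let $\chi_\sigma(k,x)$ be the index of the interval containing $G(k,x)$.

*Few sets are skewed.* Call a nonempty $I\subseteq V$ with $|I|\le t$ *skewed* on $Y$ if the average over $x\in Y$ of $\prod_{p\in I}\xi(x,p)$ exceeds $q^{-t}$ in absolute value.

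Fix $Y$ and $m$ disjoint sets $I$. The $m^2$ products involved are independent uniform signs. By Hoeffding's inequality, all $m$ sets are skewed with probability at most $(2e^{-2n})^m$. There are at most $2^{nm}|V|^{tm}$ choices of $Y$ and the sets. For large $n$,
$$\big(2^{n+1}|V|^te^{-2n}\big)^m\le2^{-n}.$$
So for all but a $2^{-n}$ fraction of $\sigma$, no $Y$ has $m$ disjoint skewed sets. Fix such a $\sigma$.

*The algorithm.* LIST greedily finds a maximal family of disjoint skewed sets. This takes polynomial time because $t$ is constant. Their union $B$ satisfies
$$|B|<tm=4tn\,d^{12t}<d^u$$
for large $n$. LIST applies Lemma 5 to the set $L$ of second coordinates of elements of $B$. (If $|L|\ge d^u$, which cannot happen for our $\sigma$, it returns nothing.)

*Unlisted keys are balanced.* Let $k$ be a key that is not listed. Fewer than $ndu$ positions have $y_z(k)\in L$. Together they contribute at most $ndu/d^3\le u/d$ to $|G(k,x)|$.

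The pairs $(z,y_z(k))$ at the other positions are distinct and lie outside $B$. By maximality, no set of at most $t$ of them is skewed. Let $G'$ be their contribution to $G$, with $x$ uniform in $Y$.

For $j\le t$, expand the $j$-th moment of $G'$ into at most $q^j$ monomials. It differs from the corresponding moment for independent signs by at most $q^{j/2}q^{-t}\le q^{-t/2}$. There are $q(1-o(1))$ signs, so these moments tend to the normal ones.

Hence for large $n$ the distribution function of $G$ is within $\gamma/4$ of the normal one. Every color then has frequency within $\gamma$ of $1/R$. □

**Theorem 3** *Fix constants $0<\eta_1<\eta_2<1/2$ and $0<\eta_3<1/2$. There is a class $C$, containing the constants and with concepts that can be evaluated in polynomial time, such that:*

1. *$C$ is learnable in polynomial time to error $opt+\epsilon$ under Massart noise with bound $\eta_3$.*
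2. *$C$ is agnostically learnable with abstention at price $\eta_1$, and hence is evaluable below $\eta_1$.*
3. *If $C$ has an evaluator for classification noise at rate $\eta_2$, or is agnostically learnable with ratio $1/(2\eta_2)$, then all polynomial-size circuits are pac-learnable.*

**Proof:** Choose integers $a,R$ with $\eta_1<a/R<\eta_2$. Put $\lambda=(1-\eta_3)/\eta_3>1$. Choose $\gamma>0$ so small that
$$a\,(1/R-2\gamma)\ge\eta_1,\qquad 1+2\gamma R<\lambda\,(1-2\gamma R). \tag{4}$$
Apply Lemma 6 with $R$ and $\gamma$. Let $f_k$ be the circuit on $n$ inputs described by the key $k$, or $FALSE$ if $k$ describes none.

*The class.* Instances are pairs $(\sigma',x)$. For each good $\sigma$, key $k$ and shift $r\in\mathbb Z_R$, the concept $c_{\sigma,k,r}$ is 0 when $\sigma'\ne\sigma$. When $\sigma'=\sigma$, let $j=\chi_\sigma(k,x)+r \bmod R$ and set
$$c_{\sigma,k,r}(\sigma,x)=\begin{cases}0&0\le j<a,\\ 1&a\le j<2a,\\ f_k(x)&2a\le j<R.\end{cases}$$
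Thus $a$ colors *force* the value 0, and $a$ others force the value 1.

The class consists of these concepts and the constants. For small $n$, and at instance lengths not of this form, it contains only the constants. No algorithm below needs to decide whether $\sigma$ is good.

*The learner.* It suffices to succeed with probability $2/3$, since repetition and a fresh test sample then give any confidence. Let $\theta=\epsilon/(100m^2)$.

- Draw $O(\theta^{-1}\log\theta^{-1})$ examples. Let $H$ be the set of instances seen and $\Sigma$ the set of their first components. With probability $0.99$, $H$ contains every instance of probability at least $\theta$, and $\Sigma$ contains every first component of probability at least $\epsilon$. For $\sigma\in\Sigma$, let $U_\sigma$ be the set of instances outside $H$ with first component $\sigma$.
- Draw $O(m/\epsilon)$ new examples. For each $\sigma\in\Sigma$ and label $b$, take the first $m$ that lie in $U_\sigma$ and have label $b$. If there are $m$ of them and they are distinct, run LIST with $\sigma$ on their second components.
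- Form the following *candidates*: the constants; every $c_{\sigma,k,r}$ with $k$ listed for $\sigma$; and every function that is Boolean on $H$, takes a single value from $\{0,1,?\}$ on one set $U_\sigma$, and is 0 elsewhere. For part 1, omit the value "?". Return the candidate of least empirical $loss_{\eta_1}$ on a third sample.

The values on $H$ can be optimized one at a time, so the last step takes polynomial time. There are $2^{\mathrm{poly}}$ candidates, so a polynomial-size third sample selects one whose loss is within $\epsilon$ of the best, with probability $0.99$.

Let $c$ be a best concept in part 2, or the target in part 1. It remains to show that, with probability at least $0.9$, some candidate has loss at most $err(c)+\epsilon$.

Constants are candidates, so let $c=c_{\sigma,k,r}$. If the first component $\sigma$ has probability less than $\epsilon$, then $FALSE$ will do. Otherwise we may assume $\sigma\in\Sigma$. Write $U=U_\sigma$. Let $\pi_b$ be the probability of an example in $U$ with label $b$, and let $P_b$ be the distribution of its instance.

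Suppose $\pi_b\ge\epsilon$. Then $P_b$ has no atom larger than $\theta/\epsilon$. With probability at least $0.97$, the second step finds $m$ examples from $P_b$, they are distinct, and their color frequencies under $k$ are within $\gamma$ of the true ones. By Lemma 6, with probability at least $0.9$ overall, either $k$ is listed, so that $c$ is a candidate, or:

$$\text{for each } b \text{ with } \pi_b\ge\epsilon, \text{ every color has } P_b\text{-probability within } 2\gamma \text{ of } 1/R. \tag{5}$$

Assume (5).

*Part 2.* The concept $c$ errs on an example with label $b$ whenever the color forces $1-b$. By (4) and (5), the probability that an example lies in $U$ and is misclassified by $c$ is at least
$$\eta_1\sum_{b:\ \pi_b\ge\epsilon}\pi_b\ \ge\ \eta_1(\pi_0+\pi_1)-\epsilon .$$
The function that abstains on $U$ and agrees with $c$ elsewhere is a candidate. Its loss is at most $err(c)+\epsilon$.

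*Part 1.* Suppose that both $\pi_0$ and $\pi_1$ are at least $\epsilon$. Where the color forces $b$, the Massart condition makes label $b$ at least $\lambda$ times as likely as label $1-b$. By (5),
$$\pi_b\,(1+2\gamma R)\ \ge\ \lambda\,\pi_{1-b}\,(1-2\gamma R)\qquad\text{for }b=0,1 .$$
Multiplying the two inequalities contradicts (4). So some $\pi_b<\epsilon$. The candidate that equals $1-b$ on $U$ and agrees with $c$ elsewhere has error at most $err(c)+\epsilon$.

*Part 3.* By Corollary 1, either hypothesis gives an agnostic learner with ratio $1/(2\eta_2)$. After padding, any target circuit is $f_k$ for some key $k$, with $n$ large and polynomial in the size of the circuit.

Choose $\sigma$ at random; it is good with probability at least $1-2^{-n}$. Give the agnostic learner the examples $((\sigma,x),f_k(x))$.

For every $x$, exactly $a$ of the $R$ shifts have $c_{\sigma,k,r}(\sigma,x)\ne f_k(x)$. Hence $opt\le a/R$ under every distribution of $x$. The learner's error is at most $(a/R)/(2\eta_2)+\epsilon$. For a small constant $\epsilon$, this is below $1/2$ by a constant.

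We have a distribution-free weak learner for circuits, and weak learnability implies *pac*-learnability [Schapire 90]. □

If one-way functions exist, then so do pseudorandom functions, and polynomial-size circuits are not *pac*-learnable [Håstad et al. 99; Goldreich et al. 86]. With (1), this gives the following.

**Corollary 3** *Assume that one-way functions exist. Then the conditions of Theorem 1 become strictly stronger as $\eta$ increases. Learnability under Massart noise with a fixed bound below $1/2$ does not imply them for any fixed $\eta>0$. Moreover, for all constants $1<\alpha<\beta$, some class is agnostically learnable with ratio $\beta$ but not with ratio $\alpha$.*

## 4 Related Work

Bias-evaluating learners were introduced in [Chrisman 89] for noise-free examples. The same pairing of conditions reappears in testable learning [Rubinfeld & Vasilyan 23], where the assumption under test concerns the distribution of instances.

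The closest model is that of [Goel et al. 25], who test noise assumptions. Definition 3 is the distribution-free form of their requirement. They give a polynomial-time algorithm for halfspaces with Massart noise under a Gaussian distribution, and a super-polynomial lower bound at noise rate $1/2$. Their algorithm may reject other distributions, so it does not conflict with Corollary 2. The results here apply to all classes containing the constants, and to noise rates bounded away from $1/2$.

The conversion of a test into a learner comes from work on refutation. [Vadhan 17] proved such an equivalence for *pac*-learning. [Kothari & Livni 18] proved one between agnostic learning and refuting uniformly random labels, which essentially contains the case $\eta=1/2$ of Theorem 1. Lemma 1 uses the same hybrid argument, due to [Yao 82].

The divide-and-merge procedure of Lemma 2 is that of [Mansour & McAllester 02]. It was used for agnostic boosting in [Kalai et al. 08] and for omniprediction in [Gopalan et al. 22]. The new point is that tests at the two label frequencies $\nu$ and $1-\nu$ control exactly the loss with abstention at price $\nu$.

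Definition 2 was studied for its statistical advantages in [Bousquet & Zhivotovskiy 21] and [Puchkin & Zhivotovskiy 21]. The observation that a good abstaining predictor seldom abstains under Massart noise, used in the step (3 ⇒ 2), belongs to that line of work. The covering argument in Corollary 2 parallels the reduction from DNF to reliable learning in [Kalai et al. 12].

Encoding a secret key in the labels is a familiar way to separate learning models. [Blanc et al. 25] use it to separate noise models under a fixed distribution. In Theorem 3 the learner must handle distributions chosen to avoid the encoding, which is why list recovery is needed. The device of summing nearly independent signs, a few of which may be bad, is borrowed from two-source extractors [Chattopadhyay & Zuckerman 19; Ben-Aroya et al. 17].

## 5 Conclusion

Without noise, evaluating a bias costs one extra sample. With noise it is a learning problem in its own right. In the distribution-free setting, for classes containing the constants, it is equivalent to agnostic learning with abstention, and the price of abstaining is the noise threshold. Uniform and instance-dependent noise give the same condition. Under a standard cryptographic assumption, different thresholds give different conditions.

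Two questions remain. The reduction changes the distribution of instances, so it does not characterize evaluators designed for one fixed distribution. Also, the classes of Theorem 3 are artificial, and it would be interesting to find a natural class whose threshold lies strictly between $0$ and $1/2$.
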